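# One Denoiser Is Not Enough: The Query Complexity of Sampling with Exact Scores at Few Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many samplers access a prior only through a denoiser at one fixed noise level $\sigma$. The exact denoiser determines the prior, so enough queries can remove the bias caused by the noise. We determine how many are needed, up to logarithmic factors in the exponent. For well-conditioned log-concave priors on $\mathbb R^d$ with $L$-smooth potential, the query complexity at constant total variation error is $\exp(\widetilde\Theta(\lambda\sqrt d))$ up to polynomial factors, where $\lambda=\min\{1,L\sigma^2\}$. Polynomial complexity therefore ends at $L\sigma^2\approx d^{-1/2}$. More generally, a sampler that makes $N$ queries at $K$ adaptively chosen levels, all at least $\sigma$, needs $K\log(Nd)=\widetilde\Omega(\lambda\sqrt d)$. The lower bounds allow exact scores, randomization and unlimited computation. They rest on a rank inequality for smoothed point evaluations.

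## 1 Introduction

Denoising is the problem of estimating $X\in\mathbb R^d$, drawn from a prior $\pi$, from $Y=X+\sigma Z$, where $Z$ is standard Gaussian. Let $\pi_\sigma$ be the law of $Y$. By Tweedie's formula, the minimum mean squared error denoiser is

$$D_\sigma(y)=\mathbb E[X\mid Y=y]=y+\sigma^2\nabla\log\pi_\sigma(y). \tag{1}$$

A denoiser query is thus a query to the score of $\pi_\sigma$.

Diffusion models use (1) at many noise levels (Song and Ermon, 2019). Other methods use a single level. They include walk-jump sampling (Saremi and Hyvärinen, 2019), plug-and-play Langevin (Laumont et al., 2022) and Langevin-within-split Gibbs sampling (Faye et al., 2024). These methods are biased, and several corrections have been proposed (Hyvärinen, 2024; Liang, 2025).

Gaussian convolution is injective, so $D_\sigma$ determines $\pi$. This raises the question studied here: *can polynomially many calls to one exact denoiser produce a sample of the clean prior?*

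Known lower bounds for diffusion sampling do not answer it, because they let an adversary perturb the scores (Xun and Price, 2026). With exact replies, a sampler can cluster its queries to compute high derivatives and detect exponentially weak signals. Liu (2026) lists converses for exact smoothed-score queries as an open problem. We make three contributions.

- We prove a **lower bound for exact scores**. With $K$ noise levels, all at least $\sigma$, constant accuracy takes $\exp(\widetilde\Omega(\lambda\sqrt d/K))/\mathrm{poly}(d)$ queries, even at condition number $2$. We also bound the Wasserstein error from below.
- We give a **one-level sampler** whose query count matches this exponent up to logarithms.
- We extend the lower bound to **posterior sampling** in linear inverse problems.

## 2 Related Work

We review samplers with a fixed denoiser, then existing query bounds, and finally the techniques that our proofs borrow.

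### 2.1 Sampling with a fixed denoiser

Langevin dynamics driven by (1) targets $\pi_\sigma$. Walk-jump sampling applies $D_\sigma$ to its output. Half-denoising applies half of that correction and cancels the leading bias (Hyvärinen, 2024). Beyler and Bach (2025) show that its benefit depends on the regularity of $\pi$, and Liang (2025) constructs higher-order corrections for smoother priors. These are upper bounds for particular procedures. Our lower bound covers every procedure, under a bound on the Hessian alone.

### 2.2 Query bounds for score oracles

For exact unsmoothed scores and constant condition number, the known lower bound is $\Omega(\log d)$ (Chewi et al., 2023; OpenAI, 2026). At condition number $2$, $d^{o(1)}$ queries suffice (OpenAI, 2026).

Xun and Price (2026) prove that polynomially many *inexact* queries must use $\widetilde\Omega(\sqrt d)$ noise levels. Later bounds also concern samplers that must tolerate score errors (arXiv:2612.27482; arXiv:2612.31494). Our result needs no score error and holds for well-conditioned log-concave priors. Unlike that of Xun and Price, it assumes a floor on the noise levels. For our priors this assumption cannot be dropped, since Langevin dynamics at a very small level succeeds.

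**Table 1.** Queries needed for constant total variation error. Exponential bounds omit polynomial factors.

| Work | Scores | Noise levels | Queries |
|---|---|---|---|
| OpenAI (2026) | exact | $\sigma=0$ | between $\Omega(\log d)$ and $d^{o(1)}$ |
| Xun and Price (2026), general priors | inexact | any | $\widetilde\Omega(\sqrt d)$ |
| **This paper** | exact | one level $\sigma$ | $\exp(\widetilde\Theta(\lambda\sqrt d))$ |
| **This paper** | exact | $K$ levels $\ge\sigma$ | $\exp(\widetilde\Omega(\lambda\sqrt d/K))$ |
| **This paper** | exact | any levels $\ge\sigma$ | $\widetilde\Omega(\lambda\sqrt d)$ |

### 2.3 Rank methods and moment comparisons

Gaussian random instances are standard in information-based complexity (Traub et al., 1988). Turning point evaluations into rank-one matrices goes back to Sylvester's catalecticant. Related arguments give quadrature lower bounds for trigonometric polynomials (Vybíral, 2020) and count coherent states in quantum optics (Vogel and Sperling, 2014). We adapt this idea to deconvolution at several noise levels.

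Our upper bound compares two laws whose moments agree through degree $m$. A comparison with relative entropy rate $d/m^2$ appears in arXiv:2612.27425. We need a bound that shrinks as the condition number tends to one, and we prove it in full. The proof adapts the heat-flow monotonicity of Klartag and Putterman (2023) to a reference measure that need not be log-concave.

## 3 Proposed Method and Lower Bounds

### 3.1 Query model and the moment-matching sampler

An **$(N,K,\sigma)$-sampler** is a randomized algorithm that adaptively chooses pairs $(s,y)$ with $s\ge\sigma$, receives $D_s(y)$ exactly, and outputs a point $\widehat X$. On every sequence of replies it makes at most $N$ queries and uses at most $K$ distinct values of $s$. Its decisions are arbitrary measurable functions of the replies and its random seed. We write $\widehat\pi$ for the law of $\widehat X$.

Our sampler uses the single level $\sigma$ and has an integer parameter $m$.

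1. Run Langevin Monte Carlo with the score (1) to draw $y$ approximately from $\pi_\sigma$.
2. Query $D_\sigma$ on a small grid around $y$. Estimate the moments of $X\mid Y=y$ through degree $m$ by finite differences.
3. Choose a law that has nearly these moments and obeys the same Hessian bounds as $X\mid Y=y$. Output a draw from it.

**Cost.** Step 2 takes at most $(d+1)^m$ queries, and Step 3 takes none. We count only queries and make no claim about running time or numerical stability.

### 3.2 Theoretical analysis

Let $d\ge2$. Let $\mathcal P$ be the class of priors $\pi\propto e^{-V}$ that satisfy the following assumptions.

**Assumption 3.1 (Smoothness).** The gradient $\nabla V$ is $L$-Lipschitz, and $|\nabla V(0)|^2\le Ld$.

**Assumption 3.2 (Strong convexity).** The potential $V$ is $\mu$-strongly convex, where $\kappa:=L/\mu\ge2$.

Throughout, $\lambda=\min\{1,L\sigma^2\}$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

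#### 3.2.1 Lower bound for exact scores

**Theorem 3.3.** Let $\Lambda=K\log(2Nd/\lambda)$ and suppose $\Lambda\le cd$. Every $(N,K,\sigma)$-sampler satisfies

$$\sup_{\pi\in\mathcal P}\mathrm{TV}(\widehat\pi,\pi)\ge\frac15\min\left\{1,\frac{c\,\lambda\sqrt d}{\Lambda\sqrt{\log2\Lambda}}\right\},\qquad
\sup_{\pi\in\mathcal P}\mathcal W_1(\widehat\pi,\pi)\ge\frac{c\,\lambda^{3/2}\sqrt{d/L}}{\Lambda^{3/2}\log2\Lambda}.$$

Appendix A contains the proof. The hard prior is a product of blocks, each a Gaussian perturbed by a random trigonometric polynomial. A query reveals a smoothed value and gradient of each polynomial. We show that these data say almost nothing about its unsmoothed value at any point.

#### 3.2.2 Guarantee for the moment-matching sampler

The sampler relies on the following comparison. Hessian bounds are meant in the weak sense, as convexity of $V-|x|^2/2$ and of $(1+\varepsilon)|x|^2/2-V$.

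**Lemma 3.4.** Let $p,q$ be densities on $\mathbb R^d$ whose potentials have Hessians between $I$ and $(1+\varepsilon)I$, where $\varepsilon>0$. Suppose their moments agree through degree $m\ge C_\varepsilon(1+\varepsilon\sqrt d)$. Then

$$\mathrm{TV}(p,q)\le C_\varepsilon\,\frac{\varepsilon\sqrt d}{m}.$$

The constant $C_\varepsilon$ depends only on an upper bound for $\varepsilon$.

The lemma is proved in Appendix B. It gives the following guarantee, proved in Appendix C.

**Theorem 3.5.** For $\delta\in(0,1)$, the moment-matching sampler achieves $\mathrm{TV}(\widehat\pi,\pi)\le\delta$ on $\mathcal P$ with at most

$$C\kappa^2d^2\delta^{-4}+(d+1)^{C'(1+\lambda\sqrt d/\delta)}$$

queries to $D_\sigma$. The constant $C'$ is universal if $L\sigma^2\le1$, and otherwise depends only on $\kappa$.

#### 3.2.3 Query complexity and the noise threshold

**Corollary 3.6.** Fix $\kappa$. Let $1/d\le\delta\le1/10$, and suppose $M:=\lambda\sqrt d/\delta$ lies in $[1,d]$. Every $(N,K,\sigma)$-sampler with total variation error at most $\delta$ on $\mathcal P$ satisfies

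$$K\log(Nd)\ge\frac{cM}{\sqrt{\log d}},\qquad N\ge\frac{cM}{\log^{3/2}d}. \tag{2}$$

The least number $N_1$ of queries to $D_\sigma$ that achieves error $\delta$ satisfies

$$\frac{cM}{\sqrt{\log d}}-\log d\ \le\ \log N_1\ \le\ C_\kappa M\log d .$$

At constant accuracy, $N_1$ is therefore polynomial when $L\sigma^2=O(d^{-1/2})$ and superpolynomial when $L\sigma^2\ge d^{-1/2}\log^2d$.

For comparison, the uncorrected law already satisfies

$$\mathrm{TV}(\pi_\sigma,\pi)\le L\sigma^2\sqrt d. \tag{3}$$

When this bound lies between $1/\mathrm{poly}(d)$ and $1$, Theorem 3.3 shows that no one-level correction with polynomially many queries improves it by more than logarithmic factors in the worst case. Appendix D proves the corollary and (3).

### 3.3 Extension to posterior sampling

Consider an observation $AX+\xi$, where $\xi$ is independent nondegenerate Gaussian noise. Inpainting and super-resolution are examples in which $\ker A$ is large.

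**Corollary 3.7.** For every $A$ and every observed value, Theorem 3.3 holds for sampling the posterior, with $d$ replaced by $\dim\ker A$.

*Proof.* Take the product of an arbitrary prior of the class on $\ker A$ and $\mathcal N(0,I/L)$ on its orthogonal complement. The denoiser acts separately on the two factors. The posterior marginal on $\ker A$ is the first factor, and projection increases neither distance. ∎

## 4 Conclusion

We determined the query complexity of sampling a well-conditioned log-concave prior from one exact denoiser, up to a factor $\log^{3/2}d$ in the exponent. A sampler with a polynomial budget needs either a noise level with $L\sigma^2=\widetilde O(d^{-1/2})$ or a growing number $\widetilde\Omega(\lambda\sqrt d)$ of levels. We have not closed the logarithmic gap, and we do not claim that the trade-off (2) is tight when $K$ grows.

## A Proof of Theorem 3.3

### A.1 A rank inequality

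For $r\in[0,1]$ and $z\in\mathbb R^n$, define

$$e_r(z)=\bigotimes_{i=1}^n\frac1{\sqrt2}\,(1,\ r\cos z_i,\ r\sin z_i)\in\mathbb R^{3^n}.$$

We use this notation in every dimension and write $e=e_1$. Each $e(z)$ is a unit vector.

**Lemma A.1.** Let $n=Kk$. Take $N$ pairs $(r,z)$ with $r^2\le1/5$, in which $r$ has at most $K$ distinct values. Let $\Pi$ be the orthogonal projection onto the span of the corresponding vectors $e_r(z)$ and $\partial_{z_i}e_r(z)$, $i\le n$. Then, for every $x\in\mathbb R^n$,

$$|\Pi e(x)|^2\le2N\,(0.98)^{2k}.$$

*Proof.* **Step 1: one level.** Suppose $K=1$. Put $\alpha=\sqrt{(1+r^2)/2}$ and $\beta=\sqrt{(1-r^2)/2}$, and define

$$T(u_0,u_1,u_2)=\frac1{\sqrt2}\begin{pmatrix}\alpha u_0+u_1&u_2+\mathrm i\beta u_0\\u_2-\mathrm i\beta u_0&\alpha u_0-u_1\end{pmatrix}.$$

Since $\alpha^2+\beta^2=1$, this is an isometry from $\mathbb R^3$ into the Hermitian matrices with the Frobenius norm. Hence $\mathbf T=T^{\otimes k}$ is also an isometry. The eigenvalues of $Tu$ are

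$$\frac1{\sqrt2}\Big(\alpha u_0\pm\sqrt{\beta^2u_0^2+u_1^2+u_2^2}\Big).$$

For a factor of $e_r(z)$ they are $\alpha$ and $0$, because $\beta^2+r^2=\alpha^2$. Thus $\mathbf Te_r(z)$ has rank one.

For a factor of $e(x)$ they are $(\alpha\pm\sqrt{2-\alpha^2})/2$. Since $\alpha^2\le0.6$, both have modulus below $0.98$. Thus $\|\mathbf Te(x)\|_{\rm op}\le0.98^k$.

A linear combination of $e_r(z)$ and its first derivatives is a limit of combinations of two vectors $e_r(z),e_r(z')$. Its image under $\mathbf T$ therefore has rank at most two. So every $v$ in the range of $\Pi$ has $\operatorname{rank}\mathbf Tv\le2N$, and

$$|\langle v,e(x)\rangle|=|\operatorname{tr}(\mathbf Tv\,\mathbf Te(x))|\le\sqrt{2N}\,\|\mathbf Tv\|_F\,\|\mathbf Te(x)\|_{\rm op}\le\sqrt{2N}\,0.98^k|v|.$$

Taking $v=\Pi e(x)$ proves the claim.

**Step 2: several levels.** Split each point into $K$ groups of $k$ coordinates, $z=(z^{(1)},\dots,z^{(K)})$. Suppose $N_j$ pairs use the $j$-th value $r_j$. Let $E_j\subset\mathbb R^{3^k}$ be the span of $e_{r_j}(z^{(j)})$ and its first derivatives over these pairs.

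Every spanning vector at level $r_j$ is a tensor product whose $j$-th factor lies in $E_j$. Hence the range of $\Pi$ is orthogonal to $E_1^\perp\otimes\dots\otimes E_K^\perp$.

Let $\eta_j\in[0,1]$ be the squared norm of the projection of $e(x^{(j)})$ onto $E_j$. By Step 1,

$$|\Pi e(x)|^2\le1-\prod_j(1-\eta_j)\le\sum_j\eta_j\le\sum_j2N_j(0.98)^{2k}.\qquad∎$$

### A.2 The random prior

The next bound uses the net argument of Kahane, Salem and Zygmund.

**Lemma A.2.** Let $G(z)=\langle w,e(z)\rangle$, with $w$ standard Gaussian in $\mathbb R^{3^n}$. With probability at least $1-e^{-n}$, the quantities $|G|$, $|\nabla G|$ and $\|\nabla^2G\|_{\rm op}$ are everywhere at most $B:=C\sqrt{n\log2n}$.

*Proof.* The covariance of $G$ is $\mathbb E\exp(\mathrm i\langle\xi,z-z'\rangle)$, where the $\xi_i$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For a unit vector $u$, the fields $G$, $\langle u,\nabla G\rangle$ and $\langle u,\nabla^2G\,u\rangle$ therefore have variances $1$, $1/2$ and $\mathbb E\langle u,\xi\rangle^4\le3/4$.

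Each of these fields $P$ is a trigonometric polynomial of degree at most one in each variable, so $\|\partial_iP\|_\infty\le\|P\|_\infty$. Its supremum is thus at most twice its maximum on the grid of spacing $2\pi/(7n)$. Restricting $u$ to a $1/4$-net of at most $9^n$ points loses another factor of two. A Gaussian tail bound and a union bound over $3(63n)^n$ variables finish the proof. ∎

Rescaling space preserves $\lambda$, so assume $L=4/3$, and hence $\mu\le2/3$. For a large universal constant $C_0$, set

$$k=\lceil C_0\log(2Nd/\lambda)\rceil,\quad n=Kk,\quad b=\lfloor d/n\rfloor,\quad \ell^2=\lambda/6,\quad a_0=\frac{\ell^2}{8B}.$$

Then $n\asymp\Lambda$. The hypothesis gives $n\le d$, and so $b\ge d/(2n)$.

The amplitude $a$ will be $a_0$ or $\min\{a_0,b^{-1/2}\}$. In both cases $a\ge c\lambda/d$. Call a quantity *negligible* if its modulus is at most $C(Nd)^Ce^{-ck}$. We choose $C_0$ so that each negligible quantity below is at most $10^{-3}a$.

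Split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_b\in\mathbb R^n$ and leftover coordinates. Draw independent standard Gaussian vectors $w_1,\dots,w_b\in\mathbb R^{3^n}$. With $\gamma=\mathcal N(0,I_d)$, define

$$g_j(x)=\langle w_j,e(x_j/\ell)\rangle,\qquad \pi_w(dx)=\frac1{\mathcal Z}\prod_{j=1}^b\big(1+ag_j(x)\big)\,\gamma(dx).$$

Let $\mathcal E$ be the event that, for every $j$, the bounds of Lemma A.2 hold and $|\int g_j\,d\gamma|\le0.9^n$.

The integral equals $\langle w_j,e_r(0)\rangle$ with $r^2=\exp(-1/\ell^2)\le1/5$, so its variance is at most $0.6^n$. By Chebyshev's inequality and Lemma A.2, $\mathbb P(\mathcal E^c)$ is negligible. On $\mathcal E$, the normalizer $\mathcal Z=\prod_j(1+a\int g_j\,d\gamma)$ differs negligibly from $1$.

On $\mathcal E$, the value, gradient and Hessian of $ag_j$ all have norm at most $1/8$. Hence $\pi_w$ is a positive density, and

$$|\nabla\log(1+ag_j)|\le\tfrac17,\qquad\|\nabla^2\log(1+ag_j)\|_{\rm op}\le\tfrac17+\tfrac1{49}<\tfrac13.$$

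The blocks are disjoint, so the potential of $\pi_w$ has Hessian between $\frac23I$ and $\frac43I$. Its gradient at $0$ has norm at most $\sqrt b/7$. Thus $\pi_w\in\mathcal P$ on $\mathcal E$.

### A.3 Bounding what the sampler learns

Fix $s\ge\sigma$ and put $t=s^2/(1+s^2)\ge3\lambda/8$. Under the prior $\gamma$, the posterior given $y$ is $\mathcal N(y/(1+s^2),tI)$. The smoothed density of $\pi_w$ is therefore proportional to

$$\exp\Big(-\frac{|y|^2}{2(1+s^2)}\Big)\prod_j\big(1+a\langle w_j,e_r(z_j)\rangle\big),\qquad z_j=\frac{y_j}{\ell(1+s^2)}, \tag{4}$$

where $r^2=\exp(-t/\ell^2)\le\exp(-9/4)<1/5$.

By (1), the reply is determined by the inner products of each $w_j$ with $e_r(z_j)$ and its $n$ partial derivatives. Let the *transcript* consist of all these numbers and the sampler's seed. Outside $\mathcal E$ we answer by the same formula, returning $0$ if a denominator vanishes.

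Let $\Pi_j$ project onto the span of the vectors measured in block $j$. Orthonormalize these vectors as they arrive. Each new direction is determined by the past. By induction, each new coordinate is conditionally standard Gaussian, and the unmeasured components remain independent standard Gaussians on the orthogonal complements. In particular, $\mathbb E|\Pi_jw_j|^2\le N(n+1)$.

Take fresh standard Gaussian vectors $w_j''$ and set

$$w_j'=(I-\Pi_j)w_j+\Pi_jw_j'',\qquad g_j'=\langle w_j',e(\widehat X_j/\ell)\rangle.$$

Given the transcript, $\widehat X$ is fixed and the $w_j'$ are independent standard Gaussians. Hence $g_1',\dots,g_b'$ are independent $\mathcal N(0,1)$ variables. Moreover,

$$g_j(\widehat X)-g_j'=\langle\Pi_j(w_j-w_j''),\ \Pi_je(\widehat X_j/\ell)\rangle.$$

Lemma A.1 holds for every transcript and every point. It gives

$$\mathbb E\,|g_j(\widehat X)-g_j'|^2\le4N^2(n+1)(0.98)^{2k}, \tag{5}$$

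which is negligible.

### A.4 Closing the estimates

**Step 1: total variation.** Take $a=\min\{a_0,b^{-1/2}\}$ and $S=b^{-1/2}\sum_jg_j$. By (5) and the symmetry of the $g_j'$, the quantity $\mathbb E[1_{\mathcal E}\sin S(\widehat X)]$ is negligible.

For fixed $x$, the $g_j(x)$ are independent $\mathcal N(0,1)$ variables. Therefore

$$\mathbb E\Big[\exp(\mathrm iS(x))\prod_j(1+ag_j(x))\Big]=e^{-1/2}\big(1+\mathrm ia/\sqrt b\big)^b.$$

Since $a\sqrt b\le1$, the angle $b\arctan(a/\sqrt b)$ lies in $[\frac\pi4a\sqrt b,\,1]$. The imaginary part is thus at least $e^{-1/2}a\sqrt{b/2}\ge0.42\,a\sqrt b$.

Integrate over $x\sim\gamma$. By Cauchy–Schwarz, inserting $1_{\mathcal E}$ changes the result by at most $\mathbb P(\mathcal E^c)^{1/2}(1+a^2)^{b/2}$. This is negligible because $a^2b\le1$. Dividing by $\mathcal Z$ on $\mathcal E$ also has a negligible effect.

Hence some $w\in\mathcal E$ satisfies

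$$\int\sin S\,d\pi_w-\int\sin S\,d\widehat\pi\ge0.4\,a\sqrt b.$$

For this prior, $\mathrm{TV}(\widehat\pi,\pi_w)\ge a\sqrt b/5$. The first claim follows from $a_0\sqrt b\ge c\lambda\sqrt d/(n\sqrt{\log2n})$.

**Step 2: Wasserstein distance.** Take $a=a_0$. By (5) and Cauchy–Schwarz, $\mathbb E[1_{\mathcal E}\,g_j(\widehat X)]$ is negligible. On the other hand,

$$\int g_j\,d\pi_w=\frac{\int g_j\,d\gamma+a\int g_j^2\,d\gamma}{1+a\int g_j\,d\gamma},\qquad\mathbb E\Big[1_{\mathcal E}\int g_j^2\,d\gamma\Big]\ge1-\sqrt{3\,\mathbb P(\mathcal E^c)}.$$

So for some $w\in\mathcal E$, the means of $\sum_jg_j$ under $\pi_w$ and $\widehat\pi$ differ by at least $ab/2$. This function is $(\sqrt b\,B/\ell)$-Lipschitz, which gives

$$\mathcal W_1(\widehat\pi,\pi_w)\ge\frac{\sqrt b\,\ell^3}{16B^2}\ge\frac{c\lambda^{3/2}\sqrt d}{n^{3/2}\log2n}.$$

Undoing the rescaling contributes the factor $L^{-1/2}$. ∎

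## B Proof of Lemma 3.4

Assume $p\ne q$. In this appendix, $p_t$ and $q_t$ denote convolutions with $\mathcal N(0,tI)$, for $t>0$.

We have $-\nabla^2\log p_t(y)=I/t-\operatorname{Cov}(X\mid X+\sqrt tZ=y)/t^2$. The Cramér–Rao and Brascamp–Lieb inequalities place this covariance between $(1+\varepsilon+1/t)^{-1}I$ and $(1+1/t)^{-1}I$. Writing $\mu_t=1/(1+t)$, we obtain

$$\mu_tI\preceq-\nabla^2\log p_t\preceq(\mu_t+\varepsilon\mu_t^2)I, \tag{6}$$

and likewise for $q_t$. Define

$$\nu=\frac{p_t+q_t}2=e^{-U},\qquad f=\log\frac{q_t}{p_t},\qquad u=\frac{q_t-p_t}{q_t+p_t}=\tanh\frac f2.$$

By (6), $\|\nabla^2f\|_{\rm op}\le\varepsilon\mu_t^2$. Put $\mathcal L=\Delta-\nabla U\cdot\nabla$ and

$$H=\int u^2d\nu,\qquad Q=\int|\nabla u|^2d\nu,\qquad\Gamma=\int(\mathcal Lu)^2d\nu,\qquad J=\int|\nabla f|^4d\nu.$$

Then $H>0$, and $H\le\mathrm{TV}(p_t,q_t)=\int|u|\,d\nu\le\sqrt H$.

All derivatives of $\log p_t$ and $\log q_t$ grow at most polynomially, locally uniformly in $t$, because they are given by cumulants of strongly log-concave posteriors. Since $\nu$ has Gaussian tails, the differentiations and integrations by parts below are valid.

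**Step 1: evolution identities.** Both $\nu$ and $u\nu$ solve the heat equation. Hence $\partial_tu=\mathcal Au$, where $\mathcal A=\mathcal L-\Delta/2$. Also, $\frac d{dt}\int\varphi\,d\nu=\int(\partial_t-\mathcal A)\varphi\,d\nu$. Direct computation gives

$$(\partial_t-\mathcal A)u^2=-|\nabla u|^2,\qquad(\partial_t-\mathcal A)|\nabla u|^2=-\|\nabla^2u\|_F^2-2\nabla^2U(\nabla u,\nabla u).$$

Bochner's identity reads $\Gamma=\int[\|\nabla^2u\|_F^2+\nabla^2U(\nabla u,\nabla u)]\,d\nu$. Together with $Q=-\int u\mathcal Lu\,d\nu$, these formulas yield

$$H'=-Q,\qquad Q'=-\Gamma-\int\nabla^2U(\nabla u,\nabla u)\,d\nu,\qquad Q^2\le H\Gamma. \tag{7}$$

The matrix $\nabla^2U$ is a convex combination of the two Hessians in (6), minus $\frac14(1-u^2)\nabla f\nabla f^\top$. Furthermore,

$$\nabla u=\tfrac12(1-u^2)\nabla f,\qquad\nabla^2u=\tfrac12(1-u^2)(\nabla^2f-u\nabla f\nabla f^\top).$$

It follows that

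$$\int\nabla^2U(\nabla u,\nabla u)\,d\nu\ge\mu_tQ-\frac J{16},\qquad\Gamma\le\frac{\varepsilon^2\mu_t^4d+J}2+(1+\varepsilon)\mu_tQ. \tag{8}$$

**Step 2: bounding $J$.** Let $\theta=\varepsilon^2\mu_t^3$ and $\mathcal I=\int|\nabla f|^2d\nu$. Apply the Poincaré inequalities of $p_t$ and $q_t$, with constant $1/\mu_t$, to $|\nabla f|^2$. Averaging the two gives

$$J\le2\mathcal I^2+4\theta\mathcal I.$$

Since $4Q=\int(1-u^2)^2|\nabla f|^2d\nu$ and $u^4\le u^2$, we also have $\mathcal I\le4Q+2\sqrt{HJ}$. Substituting and using Young's inequality,

$$J\le64Q^2+16HJ+16\theta Q+J/4+64\theta^2H.$$

Whenever $H\le1/128$, this implies

$$J\le128\,(Q^2+\theta Q+\theta^2H). \tag{9}$$

**Step 3: matching moments force fast decay.** Define

$$F=\frac{(1+t)Q}H=-\frac{d\log H}{d\log(1+t)}.$$

Expand translates of the Gaussian kernel to order $m$ in $L^1$. The polynomial terms cancel between $p$ and $q$, so $H\le\mathrm{TV}(p_t,q_t)=O(t^{-(m+1)/2})$ as $t\to\infty$. Hence $\limsup_{t\to\infty}F\ge m/2$.

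Suppose $H(t_0)\le1/128$. Since $H$ decreases, (9) holds for all $t\ge t_0$. By (7)–(9),

$$F'\le\frac{(1+t)J}{16H}\le8(Q+\theta)(F+\varepsilon^2).$$

We have $\int_{t_0}^\infty Q\,dt=H(t_0)$ and $\int_0^\infty\theta\,dt=\varepsilon^2/2$. Grönwall's inequality gives

$$F(t_0)+\varepsilon^2\ge\frac m3\,e^{-4\varepsilon^2}. \tag{10}$$

**Step 4: closing the estimate.** At the same $t_0$, combine $Q^2\le H\Gamma$ with (8) and (9), and absorb the term $64HQ^2\le Q^2/2$. Substituting $Q=\mu_tFH$ and using $\mu_t\le1$,

$$F^2H\le\varepsilon^2d+(128\varepsilon^2+2+2\varepsilon)FH+128\varepsilon^4H.$$

If $m\ge C_\varepsilon$, then by (10) the last two terms sum to at most $F^2H/2$. Thus, for a constant $C_\varepsilon'$,

$$H(t_0)\le\frac1{128}\quad\Longrightarrow\quad H(t_0)\le\frac{2\varepsilon^2d}{F(t_0)^2}\le\frac{C_\varepsilon'\,\varepsilon^2d}{m^2}.$$

The hypothesis on $m$ makes the right side at most $1/256$. The function $H$ is continuous, tends to $0$ at infinity, and takes no value in $(1/256,1/128]$. The bound therefore holds for every $t_0>0$. Letting $t_0\to0$ proves the lemma. ∎

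## C Proof of Theorem 3.5

**Step 1: sampling the noisy variable.** We use the following result of Durmus et al. (2019). Let a target have a convex $L'$-smooth potential, and let the initial law be at $\mathcal W_2$-distance $R$ from it. For $\eta\in(0,1)$, a uniformly chosen iterate among $O(1+dL'R^2/\eta^2)$ Langevin steps, with a suitable step size, has relative entropy at most $\eta$ with respect to the target.

As in (6), the potential of $\pi_\sigma$ is convex and $L'$-smooth, with $L'=L/(1+L\sigma^2)$. The mode $x^*$ of $\pi$ satisfies $|x^*|^2\le Ld/\mu^2$ and $\mathbb E|X-x^*|^2\le d/\mu$. Starting from $0$, we therefore have $L'R^2\le5\kappa^2d$. By Pinsker's inequality, $O(\kappa^2d^2\delta^{-4})$ queries give a point $y$ whose law is within total variation $\delta/2$ of $\pi_\sigma$.

**Step 2: reading the posterior moments.** Put

$$h=\sqrt{\mu+\sigma^{-2}},\qquad\varepsilon=\frac{(L-\mu)\sigma^2}{1+\mu\sigma^2}\le\min\{L\sigma^2,\kappa\}.$$

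Let $\mathcal C$ be the class of centered laws whose potentials have Hessians between $I$ and $(1+\varepsilon)I$. For every $y$, the law $p$ of $h(X-D_\sigma(y))$ given $Y=y$ lies in $\mathcal C$. Its cumulant generating function $\Phi$ satisfies

$$\nabla\Phi(v)=h\big(D_\sigma(y+\sigma^2hv)-D_\sigma(y)\big).$$

Laws in $\mathcal C$ have uniformly Gaussian tails, so each derivative of $\Phi$ is bounded near $0$ uniformly over $\mathcal C$. Query the grid $v=\tau\mathbf j$, where $\mathbf j\in\mathbb N_0^d$ and $|\mathbf j|_1\le m$. It has at most $(d+1)^m$ points. As $\tau\to0$, forward differences converge uniformly over $\mathcal C$ to the cumulants through degree $m$. These determine the moments through degree $m$.

**Step 3: sampling the clean variable.** Take $m=\lceil C_\varepsilon(1+4\varepsilon\sqrt d/\delta)\rceil$. By Lemma 3.4, two laws in $\mathcal C$ with equal moments through degree $m$ are within total variation $\delta/4$.

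By Arzelà–Ascoli and the uniform tails, $\mathcal C$ is compact in total variation, and moments are continuous on it. Hence there is $\eta>0$ such that agreement of these moments within $\eta$ implies distance at most $\delta/2$.

Fix a finite subset of $\mathcal C$ whose moment vectors form an $\eta/3$-net. Choose $\tau$ so that the estimates of Step 2 have error at most $\eta/3$. Output $D_\sigma(y)+\widetilde X/h$, where $\widetilde X$ is drawn from the member of the net closest to the estimates. For every $y$, this output is within $\delta/2$ of the true posterior. The total error is at most $\delta$.

Finally, $\varepsilon\le\lambda\le1$ when $L\sigma^2\le1$, and $\varepsilon\le\kappa=\kappa\lambda$ otherwise. This gives the stated exponent. ∎

## D Proofs of Corollary 3.6 and (3)

**The corollary.** The hypotheses give $\lambda\ge d^{-3/2}$, so $\Lambda\le CK\log(Nd)$. Since $\delta<1/5$, Theorem 3.3 implies that either $\Lambda>cd$ or $\Lambda\sqrt{\log2\Lambda}\ge cM$. As $M\le d$, both cases give $\Lambda\ge cM/\sqrt{\log d}$. This is the first inequality in (2).

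The second is trivial if $N>d$. Otherwise it follows from the first with $K=N$. The bounds on $N_1$ follow from the case $K=1$ and from Theorem 3.5. ∎

**Inequality (3).** Write $\rho_t=\pi*\mathcal N(0,tI)=e^{-V_t}$ and $\mathcal L_t=\Delta-\nabla V_t\cdot\nabla$. Then $0\preceq\nabla^2V_t\preceq LI$ and $\partial_t\rho_t=-\frac12(\mathcal L_tV_t)\rho_t$.

Integration by parts gives $\int|\nabla V_t|^2d\rho_t=\int\Delta V_t\,d\rho_t\le Ld$. Bochner's identity then gives $\int(\mathcal L_tV_t)^2d\rho_t\le2L^2d$. Thus $\|\partial_t\rho_t\|_{L^1}\le L\sqrt d$, and integrating over $0<t<\sigma^2$ proves (3). ∎
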